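\documentclass[12pt,a4paper]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\T}{\top}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}

\begin{document}

\title{A Short Analysis of Multi-class\\Approximate Volume Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\emph{Multi-class approximate volume regularization} (MAVR) is a transductive method that minimizes a quadratic over a sphere. Niu, Dai, du Plessis and Sugiyama supported it with a \emph{stability} theorem and an \emph{accuracy} theorem. We reduce their analysis to two inner products. The first proves the stability theorem and removes its additive term. Applied at a clipped Lagrange multiplier, it also controls the noise in the accuracy theorem, and the second inner product controls the bias. The two accuracy bounds are false as printed in the preprint, so we prove them with one coefficient corrected in each, adding no assumption and weakening no other term. A $2\times2$ example violates both printed bounds and attains both corrected ones.
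\end{abstract}

\section{Introduction}

The \emph{large volume principle} originates with \citet{vapnik82}: a labeling of the data deserves more trust when the hypotheses producing it fill more of the hypothesis space. \citet{elyaniv08} made the principle usable for binary transduction by substituting a Rayleigh quotient for the volume. \citet{niu14} carried this substitute over to several labels and obtained \emph{multi-class approximate volume regularization} (MAVR), whose unconstrained version includes the method of \citet{zhou03}.

The main theoretical result of \citet{niu14} is their Theorem~4, which bounds the distance from the output of MAVR to a ground truth. It is accompanied by their Theorem~3, which bounds the effect of changing the labels.\footnote{All references are to the preprint arXiv:1402.0288. We make no claim about the statements in the ICML 2014 proceedings version.} The original proofs are the only ones we know. They treat stability, unconstrained accuracy and constrained accuracy by three separate computations, which use a resolvent identity, matrix square roots and the location of the optimal Lagrange multiplier. The last computation is the longest, because the multiplier depends on the noise and has to be followed through three expectations.

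In this paper, we derive accuracy from stability. When two stationary conditions are subtracted, the term containing the difference of the multipliers has a favorable sign and can be dropped. We use this to compare the output with a vector computed from the noise-free labels, at a multiplier \emph{clipped} to a fixed interval. The resulting error bound holds for each outcome of the noise, so nothing about the distribution of the multiplier is needed. Neither is any of the three tools just listed.

One qualification is necessary. Theorem~4 of \citet{niu14} cannot be proved verbatim, since the coefficient of the first term is wrong in both of its inequalities. We prove the theorem with these two coefficients corrected, and give an example where the corrected inequalities are equalities. Their Theorem~3 is true, and we prove a stronger form of it.

Our ingredients have precedents. Dropping a signed term is the classical monotonicity argument for variational inequalities \citep{lions67}. That it applies on a sphere reflects the hidden convexity of the trust-region subproblem \citep[see][]{xia19}. Stability of unconstrained transductive regularizers was studied by \citet{cortes09}, and H\"older stability of degenerate ball-constrained least squares by \citet{wang26}. The bias estimate is of a type familiar from Tikhonov regularization \citep{engl96}, and its division into two terms follows \citet{niu14}. What we add is the clipped comparison, the resulting short proof and the correction.

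Section~2 recalls the volume approximation. Section~3 describes MAVR and states the theorems, and Section~4 tests the bounds on examples. The proofs of the theorems are given in the appendix.

\section{Multi-class Volume Approximation}

We recall the definitions of \citet{niu14}. For $n$ data and $c$ labels, a hypothesis is a \emph{soft response matrix} $H\in\bR^{n\times c}$, whose $(i,j)$ entry scores label $j$ for the $i$-th point. Bold letters denote matrices with their columns stacked, as in $\vh=\vect(H)$. We write $\|\cdot\|$ for the Euclidean norm, so that $\|\vh\|=\|H\|_\Fro$.

Relations among the labels and among the data are encoded in symmetric matrices $P\in\bR^{c\times c}$ and $Q\in\bR^{n\times n}$. They were originally required to be positive definite. Here positive semi-definiteness is enough, and hence $Q$ may be a graph Laplacian. The \emph{volume approximation} of a nonzero hypothesis is
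\[ V(\vh):=\frac{\tr(H^\T QHP)}{\|H\|_\Fro^2}=\frac{\vh^\T(P\otimes Q)\vh}{\|\vh\|^2}. \]
If $0\le\lambda_1\le\cdots\le\lambda_{nc}$ are the eigenvalues of the Kronecker product $P\otimes Q$, then $V(\vh)\ge\lambda_1$.

\section{Multi-class Approximate Volume Regularization}

This section fixes the model, recalls how it is solved, and then states our results.

\subsection{Model}

Take a label matrix $Y\in\bR^{n\times c}$ and parameters $\gamma,\tau>0$. Put
\[ M:=\gamma P\otimes Q,\qquad \mu:=\gamma\lambda_1, \]
so that $\mu$ is the smallest eigenvalue of $M$. \emph{MAVR} is the problem
\begin{equation}
\label{eq:mavr}
\min_{\vh\in\bR^{nc}}\ \|\vy-\vh\|^2+\vh^\T M\vh\quad\mathrm{s.t.}\quad\|\vh\|=\tau,
\end{equation}
and \emph{unconstrained MAVR} omits the condition $\|\vh\|=\tau$. A minimizer of either problem satisfies the stationary condition
\begin{equation}
\label{eq:stat}
(M-\rho I)\vh=\vy.
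\end{equation}
For MAVR, the number $\rho$ is supplied by the Lagrange multiplier rule. For unconstrained MAVR, $\rho=-1$.

\subsection{Algorithm}

The multiplier is found from a scalar equation \citep{forsythe65}. Let $z_1,\ldots,z_{nc}$ be the coordinates of $\vy\neq0$ in an orthonormal eigenbasis of $P\otimes Q$, ordered like the eigenvalues. Let $z_{k_0}$ be the first nonzero coordinate, and define
\[ g(\rho):=\sum_{k\ge k_0}\frac{z_k^2}{(\gamma\lambda_k-\rho)^2}-\tau^2. \]
The following statement combines Theorem~2 of \citet{niu14} with a standard optimality certificate \citep[cf.][]{more83}. It is not new, and we use it only to verify the examples.

\begin{theorem}
\label{thm:root}
Exactly one root $\rho$ of $g$ lies below $\gamma\lambda_{k_0}$, and it satisfies $\rho\ge\gamma\lambda_{k_0}-\|\vy\|/\tau$. Moreover, any $\vh$ of norm $\tau$ that satisfies Eq.~\eqref{eq:stat} with some $\rho<\mu$ is the unique global minimizer of \eqref{eq:mavr}.
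\end{theorem}

When $k_0=1$, which is almost surely the case if $\vy$ has a density, this root therefore yields the unique solution $(M-\rho I)^{-1}\vy$. Kronecker products of eigenvectors of $P$ and $Q$ form the required basis. For $c\le n$, the cost is $O(n^3)$ plus $O(nc)$ per bisection step.

\subsection{Theoretical analyses}

Both results are stated under the assumption of \citet{niu14}, whose constant $C_{\gamma,\tau}$ we abbreviate to $C$:\\[3pt]
\emph{For some $C>0$, the optimal multiplier of every label matrix under consideration satisfies $\rho\le\mu-C$.}\\[3pt]
Equivalently, all eigenvalues of $M-\rho I$ are at least $C$. For unconstrained MAVR this always holds with $C=1+\mu$.

We state stability for solutions of the stationary condition that need not be feasible, since the error analysis uses it in that form.

\begin{theorem}[Stability of MAVR]
\label{thm:stable}
Let $(M-\rho I)\vh=\vy$ and $(M-\rho'I)\vh'=\vy'$, where $\rho\le\rho'\le\mu-C$. If $\rho=\rho'$ or $\|\vh'\|\le\|\vh\|$, then
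\[ \|\vh-\vh'\|\le\|\vy-\vy'\|/C. \]
In particular, for both MAVR and unconstrained MAVR, the minimizers $H$ and $H'$ for label matrices $Y$ and $Y'$ satisfy
\begin{equation}
\label{eq:stable}
\|H-H'\|_\Fro\le\|Y-Y'\|_\Fro/C.
\end{equation}
\end{theorem}

Each of the three bounds in Theorem~3 of \citet{niu14} is the right-hand side of \eqref{eq:stable} plus a non-negative quantity, so all three follow. For MAVR, their extra term $\|Y\|_\Fro\|Y'\|_\Fro/(\tau C^2)$ is thus unnecessary.

The error analysis concerns a fixed ground truth $H^*\neq0$ observed through noise, $Y=H^*+E$. The entries of $E$ have mean zero. Their variance is $\sigma_l^2$ at the $\widetilde l$ labeled positions and $\sigma_u^2$ at the $\widetilde u$ unlabeled positions. They are also independent in \citet{niu14}, but we do not need this. Write
\begin{gather*}
s^2:=\bE\|\ve\|^2=\widetilde l\sigma_l^2+\widetilde u\sigma_u^2,\qquad
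L:=\sqrt{\widetilde l}\big/\tau,\\
D:=\max\{L-\mu-1,\ \mu-C+1\},\qquad
K:=\max_{\lambda\ge\lambda_1}\frac{\gamma\sqrt\lambda}{\gamma\lambda-\mu+C}.
\end{gather*}
The derivative of the last fraction has the sign of $C-\mu-\gamma\lambda$. Hence $K=\gamma\sqrt{\lambda_1}/C$ if $C\le2\mu$, and $K=\frac12\sqrt{\gamma/(C-\mu)}$ otherwise.

\begin{theorem}[Accuracy of MAVR]
\label{thm:error}
Suppose that $C$ exists, that $V(\vh^*)\le C_h$, and that $\bE\|Y\|_\Fro^2\le\widetilde l$. Then the minimizer $H$ of MAVR satisfies
\begin{equation}
\label{eq:con}
\bE\|H-H^*\|_\Fro\le K\sqrt{C_h}\,\|H^*\|_\Fro+\frac DC\|H^*\|_\Fro+\frac sC,
\end{equation}
and the minimizer of unconstrained MAVR satisfies
\begin{equation}
\label{eq:uncon}
\bE\|H-H^*\|_\Fro^2\le\frac{\gamma C_h}4\|H^*\|_\Fro^2+s^2.
\end{equation}
\end{theorem}

Theorem~4 of \citet{niu14} differs from this statement in two coefficients.
\begin{itemize}
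\item It has $\mu/C$ in place of $K$ in \eqref{eq:con}. The original proof arrives at the same maximum $K$ and then asserts that $K\le\mu/C$, which is false in general. Whenever that assertion holds, \eqref{eq:con} implies the printed bound.
\item It has $C_h/4$ in place of $\gamma C_h/4$ in \eqref{eq:uncon}. The factor is lost where the original proof replaces $\gamma\lambda+1$ by $(\gamma+1)(\lambda+1)$. The printed bound follows from \eqref{eq:uncon} if $\gamma\le1$. It also follows for all $\gamma$ if the hypothesis is read as $V(\vh^*)\le C_h/\gamma$.
\end{itemize}
The term containing $D$ is exactly as printed. Its original derivation bounds the expectation of a maximum by the maximum of the expectations, which reverses Jensen's inequality. Clipping the multiplier establishes this term without such a step.

\section{Examples}

We now show that the corrections cannot be avoided. Let $n=c=2$, let all $\widetilde l=4$ positions be labeled, and take
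\[ P=I_2,\qquad Y=H^*=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad E=0. \]
Then $s=0$ and $\|Y\|_\Fro^2=\widetilde l$. In both examples we set $\tau=\|(M+I)^{-1}\vh^*\|$. By Theorem~\ref{thm:root}, the two versions of MAVR then have the same minimizer $(M+I)^{-1}\vh^*$, with $\rho=-1$ and $C=1+\mu$.

\subsection{A scalar matrix}

Let $Q=\lambda I_2$ with $\lambda>0$, and let $C_h=\lambda$. Then $\mu=\gamma\lambda$, $L=1+\mu$, $D=0$, and
\[ \|H-H^*\|_\Fro=\frac{2\mu}{1+\mu}. \]
The printed constrained bound is $\sqrt\lambda$ times this number. It therefore fails for every $\gamma>0$ as soon as $\lambda<1$. In contrast, \eqref{eq:con} is an equality whenever $\mu\ge1$.

Now choose $\lambda=1/\gamma$. The squared error is $1$ and the printed unconstrained bound is $1/\gamma$, so that bound fails for every $\gamma>1$. For this choice, \eqref{eq:con} and \eqref{eq:uncon} are both equalities.

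The failures persist with nonzero noise. Multiply $H^*$ by $\sqrt{1-\sigma^2}$ and give $E$ independent entries uniform on $\{\pm\sigma\}$, so that $\bE\|Y\|_\Fro^2=4$ still holds. For small $\sigma$, MAVR returns $\tau Y/\|Y\|_\Fro$, and we may take $C=\min_Y\|Y\|_\Fro/\tau$. Both sides of each bound tend to their noise-free values as $\sigma\to0$.

\subsection{A singular matrix}

For a graph Laplacian we have $\mu=0$, and the first term of the printed constrained bound vanishes. To test the case $\mu=0$, let $\gamma Q$ be a rank-one orthogonal projection whose kernel makes a small angle $\theta>0$ with $(1,-1)^\T$. The components of $\vh^*$ in the kernel and the range of $M$ have norms $2\cos\theta$ and $2\sin\theta$, and MAVR halves the second one. Hence $\|H-H^*\|_\Fro=\sin\theta$ and $\tau^2=4\cos^2\theta+\sin^2\theta$.

Here $K=\sqrt\gamma/2$, and we may take $C_h=\sin^2\theta/\gamma$. The first term of \eqref{eq:con} is then exactly $\sin\theta$, while $D=2/\tau-1=O(\theta^2)$. Letting $\theta\to0$ shows that $K$ cannot be lowered in this case either.

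\section{Conclusions}

A sign observation shows that MAVR obeys the same stability bound as its unconstrained version. Used at a clipped multiplier, that bound reduces the error analysis to a single Cauchy--Schwarz estimate of the bias. This proves the accuracy theorem of \citet{niu14} with two coefficients corrected, and both corrected bounds are attained.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:root}}

On $(-\infty,\gamma\lambda_{k_0})$, the function $g$ is continuous and increases strictly from $-\tau^2$ to $+\infty$, so it has one root there. At this root, $\tau^2\le\|\vy\|^2/(\gamma\lambda_{k_0}-\rho)^2$, which is the stated lower bound.

For the second claim, expanding with Eq.~\eqref{eq:stat} shows that on the sphere $\|\vx\|=\tau$, the objective at $\vx$ is a constant plus $(\vx-\vh)^\T(M-\rho I)(\vx-\vh)$. For $\rho<\mu$, this form is positive unless $\vx=\vh$. \qed

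\subsection{Proof of Theorem~\ref{thm:stable}}

Let $\vd=\vh-\vh'$. Subtracting the two equations and taking the inner product with $\vd$ gives
\[ \vd^\T(\vy-\vy')=\vd^\T(M-\rho'I)\vd+(\rho'-\rho)\,\vh^\T\vd\ \ge\ C\|\vd\|^2, \]
because either $\rho'=\rho$, or $\rho'>\rho$ and $\vh^\T\vd\ge\|\vh\|(\|\vh\|-\|\vh'\|)\ge0$. The Cauchy--Schwarz inequality yields $\|\vd\|\le\|\vy-\vy'\|/C$.

Two minimizers of MAVR have equal norms, and two minimizers of unconstrained MAVR have equal multipliers. Naming them so that $\rho\le\rho'$, we obtain \eqref{eq:stable}. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

We pass from $\vh$ to $\vh^*$ through $\vh_t:=(M-tI)^{-1}\vh^*$, for a suitable $t\le\mu-C$.

\paragraph{The bias.}
For every $t\le\mu-C$,
\begin{equation}
\label{eq:bias}
\|\vh_t-\vh^*\|\le\bigl(K\sqrt{C_h}+|1+t|/C\bigr)\|\vh^*\|.
\end{equation}
Indeed, $\vw=\vh_t-\vh^*$ satisfies $(M-tI)\vw=-M\vh^*+(1+t)\vh^*$. We may assume $\vw\neq0$ and put $\lambda=V(\vw)\ge\lambda_1$. Take the inner product with $\vw$, and apply Cauchy--Schwarz to the semi-definite form $M$ and to the Euclidean product:
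\[ (\gamma\lambda-t)\|\vw\|^2\le\bigl(\gamma\sqrt{\lambda C_h}+|1+t|\bigr)\|\vw\|\,\|\vh^*\|. \]
Since $\gamma\lambda-t\ge\gamma\lambda-\mu+C\ge C$, this gives \eqref{eq:bias}.

\paragraph{MAVR.}
We have $\bE\|\vy\|\le(\bE\|\vy\|^2)^{1/2}\le L\tau$. As $\vh^*=\bE\vy$, and $\|\vy\|\ge C\tau$ by Eq.~\eqref{eq:stat}, it follows that $\|\vh^*\|\le L\tau$ and $C\le L$. Fix an outcome of the noise and clip its multiplier:
\[ t:=\max\{\rho,\ \mu-L\}\in[\mu-L,\ \mu-C],\qquad\text{so that}\quad|1+t|\le D. \]
Either $t=\rho$, or $t=\mu-L>\rho$ and $\|\vh_t\|\le\|\vh^*\|/L\le\tau=\|\vh\|$. In both cases, Theorem~\ref{thm:stable} with $(\vh',\rho',\vy')=(\vh_t,t,\vh^*)$ gives $\|\vh-\vh_t\|\le\|\ve\|/C$. Adding \eqref{eq:bias},
\[ \|\vh-\vh^*\|\le\bigl(K\sqrt{C_h}+D/C\bigr)\|\vh^*\|+\|\ve\|/C. \]
Inequality \eqref{eq:con} follows because $\bE\|\ve\|\le s$.

\paragraph{Unconstrained MAVR.}
Take $t=-1$ and $C=1+\mu$. Then $K\le\sqrt\gamma/2$, since $\gamma\lambda+1\ge2\sqrt{\gamma\lambda}$. The vector $\vh_t$ is deterministic, while $\vh-\vh_t=(M+I)^{-1}\ve$ has mean zero and norm at most $\|\ve\|$. By \eqref{eq:bias},
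\[ \bE\|\vh-\vh^*\|^2=\|\vh_t-\vh^*\|^2+\bE\|\vh-\vh_t\|^2\le\frac{\gamma C_h}4\|\vh^*\|^2+s^2, \]
which is \eqref{eq:uncon}. \qed

\begin{thebibliography}{11}

\bibitem[Cortes et~al.(2009)]{cortes09}
C.~Cortes, M.~Mohri, D.~Pechyony, and A.~Rastogi.
Stability analysis and learning bounds for transductive regression algorithms.
arXiv:0904.0814, 2009.

\bibitem[El-Yaniv et~al.(2008)]{elyaniv08}
R.~El-Yaniv, D.~Pechyony, and V.~Vapnik.
Large margin vs.\ large volume in transductive learning.
\emph{Machine Learning}, 72:173--188, 2008.

\bibitem[Engl et~al.(1996)]{engl96}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, 1996.

\bibitem[Forsythe and Golub(1965)]{forsythe65}
G.~E. Forsythe and G.~H. Golub.
On the stationary values of a second-degree polynomial on the unit sphere.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 13:1050--1068, 1965.

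\bibitem[Lions and Stampacchia(1967)]{lions67}
J.-L. Lions and G.~Stampacchia.
Variational inequalities.
\emph{Communications on Pure and Applied Mathematics}, 20:493--519, 1967.

\bibitem[Mor\'e and Sorensen(1983)]{more83}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing}, 4:553--572, 1983.

\bibitem[Niu et~al.(2014)]{niu14}
G.~Niu, B.~Dai, M.~C. du~Plessis, and M.~Sugiyama.
Transductive learning with multi-class volume approximation.
arXiv:1402.0288, 2014.

\bibitem[Vapnik(1982)]{vapnik82}
V.~N. Vapnik.
\emph{Estimation of Dependences Based on Empirical Data}.
Springer, 1982.

\bibitem[Wang and Hu(2026)]{wang26}
Y.~Wang and S.~Hu.
Upper H\"olderian with explicit exponent of solution mapping with applications to ball constrained least squares problems.
arXiv:2608.22436, 2026.

\bibitem[Xia(2019)]{xia19}
Y.~Xia.
A survey of hidden convex optimization.
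arXiv:1902.10921, 2019.

\bibitem[Zhou et~al.(2003)]{zhou03}
D.~Zhou, O.~Bousquet, T.~N. Lal, J.~Weston, and B.~Sch\"olkopf.
Learning with local and global consistency.
In \emph{Advances in Neural Information Processing Systems 16}, 2003.

\end{thebibliography}

\end{document}
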